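# A Short Proof of Asymptotic Normality for Renewable Weighted Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the asymptotic normality of the renewable weighted sum (RWS) estimator of Lin, Li and Lu (2020). The RWS equation is the pooled estimating equation with every old batch replaced by a tangent line. One elementary integral bounds the total error of these replacements, however many batches there are. Existence, consistency, the convergence rate and the oracle property follow together, and normality then comes from Lindeberg's theorem. The original statement is false as printed. We prove it with corrected scale, bias and regularity conditions, and give counterexamples that explain the corrections.

*Key words: Streaming data; Renewable estimation; Local estimating equation; Asymptotic normality; Maximal inequality.*

## 1 Introduction

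When data arrive in batches and cannot be stored, an estimator has to be renewed from the current batch and a summary of the past. Lin, Li and Lu (2020), abbreviated LLL below, proposed the following rule for nonparametric models.

Independent copies $(Y_i,X_i)$ of $(Y,X)$ arrive in batches with index sets $\mathbf i_1,\dots,\mathbf i_k$. Write $n_j=|\mathbf i_j|$, $N_m=n_1+\dots+n_m$ and $N=N_k$, and let $f$ be the density of $X$. The target $\alpha^0(t)$ solves $E(U(\alpha;Y,X)\mid X=t)=0$. Fix an interior point $x$, and put $\theta=\alpha^0(x)$, $J=-\partial U/\partial\alpha$, $K_h(u)=K(u/h)/h$ and

$$U_j(\alpha)=\sum_{i\in\mathbf i_j}U(\alpha;Y_i,X_i)K_{h_j}(X_i-x),\qquad J_j=-U_j'.$$

For $m=1,\dots,k$, the RWS estimator $\hat\alpha_m$ solves

$$\sum_{j<m}J_j(\hat\alpha_j)\,(\alpha-\hat\alpha_{m-1})-U_m(\alpha)=0.\tag{1.1}$$

The main result of LLL, their Theorem 2, asserts that

$$\bar v^{-1}\big(\hat\alpha_k-\theta-\tfrac12\mu_2\,g\,b\big)\xrightarrow{d}\mathcal N(0,\Sigma),\tag{1.2}$$

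and that the bias term can be dropped if $h_j=o(N^{-1/5})$. Here $\mu_2=\int u^2K(u)\,du$, $g=(\alpha^0)''(x)+2(\alpha^0)'(x)f'(x)/f(x)$, and

$$b=\sum_{j=1}^k\frac{n_j}{N}h_j^2,\qquad \bar v=\sum_{j=1}^k\frac{n_j}{N}\frac1{\sqrt{Nh_j}},\qquad \Sigma=\frac{E(U^2(\theta;Y,X)\mid X=x)\int K^2}{f(x)\,E^2(J(\theta;Y,X)\mid X=x)}.$$

We read their expectations as conditional on $X=x$, and their $\|K\|_2^2$ as $\int K^2$. Two issues remain.

1) *The proof.* It uses one induction for consistency, a second for the rate, and then a limit theorem for each batch. Both inductions start from the offline theory of local estimating equations. They pass $o_p$ and $O_p$ statements from step to step, so they do not cover the case $k\to\infty$, for which the result is also claimed.

2) *The statement.* The scale $\bar v$ is in general wrong for unequal bandwidths, and the coefficient $g$ is in general wrong for nonlinear $U$. Some conditions are also missing. Hence (1.2) cannot be proved word for word.

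Our approach rests on one observation.

- *Two bounds on the pooled score suffice.* Suppose that the score at $\theta$, after total kernel weight $u$ has arrived, is bounded both by $\varepsilon u$ and by $\lambda$. Then the estimation error at that time is at most of order $\min(\varepsilon,\lambda/u)$, and all the Taylor remainders together are at most of order
$$\int_0^\infty\min(\varepsilon,\lambda/u)^2\,du=2\varepsilon\lambda.\tag{1.3}$$
A law of large numbers makes $\varepsilon$ small, so this is negligible beside the score bound $\lambda$.

The resulting proof has two features.

a) *Simplicity.* It has a single induction, which is deterministic. It needs no preliminary consistency or rate result, no offline theory, and no limit theorem for individual batches. It quotes only the Hájek–Rényi inequality and Lindeberg's theorem.

b) *Generality.* It allows general smooth estimating functions, signed kernels, unequal bandwidths and any number of batches. The batches after the first may have any size, and no moment above the second is used.

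We now describe the related work and what we take from it. Early theory for online estimating equations restricts the growth of $k$ (Schifano et al., 2016). Luo and Song (2020) introduced renewable estimation for generalized linear models. Summing the updating equations to obtain the pooled score plus quadratic remainders is their device, and LLL use it too. Viewing an update as a sum of frozen linearizations is familiar from incremental least squares (Bertsekas, 1996), and locating a root by a change of sign goes back to Cramér (1946). For recursive kernel estimators with a closed form, the limit theory under varying bandwidths is well known (Roussas and Tran, 1992; Kong and Xia, 2019).

The closest recent argument known to us is that of Ham, Yu and Jacobson (2026) for high-dimensional parametric models. They also bound the error deterministically by the pooled score and the accumulated squared errors. Their explicit bounds assume curvature in each batch and sub-Gaussian scores, and their probability bound depends on the number of batches. Lee et al. (2026) analyze one-pass Bayesian updating after a warm start, and Yi, Wang and Zhao (2026) obtain rates for renewable splines after a growing first batch. Formula (1.3) itself is the usual interpolation between $L^\infty$ and weak $L^1$. Our contribution is to use it to close the induction, which removes the need for estimates on individual batches.

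Section 2 identifies the correct scale and bias through examples. Section 3 gives the deterministic lemma, Section 4 states the theorems, and Section 5 concludes. The Supplement contains all proofs and two further counterexamples.

## 2 Motivating examples

Denote the pooled score and slope at the true value by

$$S_m=\sum_{j\le m}U_j(\theta),\qquad A_m=\sum_{j\le m}J_j(\theta).$$

For $U=y-\alpha$, equation (1.1) yields the recursive Nadaraya–Watson estimator, and

$$A_k(\hat\alpha_k-\theta)=S_k\tag{2.1}$$

holds exactly. Variances add over independent batches, so the natural scale is

$$v=\frac1N\Big(\sum_{j=1}^k\frac{n_j}{h_j}\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality $\bar v\le v$, with equality exactly when the bandwidths are equal.

In all our examples, $X$ is uniform on $[0,1]$, $x=1/2$, $K$ is the indicator of $[-1/2,1/2]$, and $\zeta\sim\mathcal N(0,1)$ is independent of $X$. Every example satisfies Conditions (C1)–(C4) of LLL. The normal limits quoted in this section follow from Theorem 2 below.

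**Example 1 (scale).** Let $U=y-\alpha$, $Y=\zeta$, $k=2$, $n_1=n_2$ and $h_1=4h_2=N^{-1/4}$. Then $v^2/\bar v^2=10/9$, so the limit variance in (1.2) is $10\Sigma/9$.

**Example 2 (bias).** (i) Let $U=y-\tanh\alpha$, $Y=\tanh X+\zeta$, $k=1$ and $h_1=N^{-1/5}$. Then $\alpha^0(t)=t$ and $g=0$. Yet the limit in (1.2) has mean $-\mu_2\tanh x\ne0$.

(ii) Let $U=y-\alpha$, $Y=(X-x)^4+\zeta$, $k=1$ and $h_1=N^{-1/10}$. Then $g=0$, but $ES_1/N=N^{-2/5}/80$ is of larger order than $v=N^{-9/20}$. By (2.1), the left side of (1.2) diverges. Centering at the leading bias term therefore needs a condition such as $b=O(v)$.

These examples suggest the goal for general $U$: to show that (2.1) holds up to a negligible error.

## 3 Renewable weighted sums and tangent lines

### 3.1 The tangent-line form

Let $T_j(\alpha)=U_j(\hat\alpha_j)-J_j(\hat\alpha_j)(\alpha-\hat\alpha_j)$ be the tangent line to $U_j$ at $\hat\alpha_j$. Then (1.1) is the equation

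$$F_m(\alpha):=\sum_{j<m}T_j(\alpha)+U_m(\alpha)=0.\tag{3.1}$$

This is clear for $m=1$. If it holds at step $m$, the affine function $\sum_{j\le m}T_j$ takes the value $F_m(\hat\alpha_m)=0$ at $\hat\alpha_m$. Therefore

$$\sum_{j\le m}T_j(\alpha)=-\sum_{j\le m}J_j(\hat\alpha_j)\,(\alpha-\hat\alpha_m),\tag{3.2}$$

which gives the claim at step $m+1$.

If $K\ge0$ and $J>0$, there is at most one solution once some observation has positive weight. In general we take the solution nearest to $\theta$.

### 3.2 A deterministic bound

In the following lemma, $U_1,\dots,U_k$ may be any twice continuously differentiable functions on $\mathbb R$.

**Lemma 1.** *Let $|U_j''|\le w_j$ and $W_m=\sum_{j\le m}w_j$. Suppose that $c>0$, $\lambda\ge0$ and $0\le\varepsilon\le c^2/20$, and that for all $m\le k$,*

$$A_m\ge cW_m>0,\qquad |S_m|\le B_m:=\min(\varepsilon W_m,\lambda).$$

*Then, successively for $m=1,\dots,k$, equation (1.1) has exactly one solution $\hat\alpha_m$ within distance $c/2$ of $\theta$, and*

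$$|\hat\alpha_m-\theta|\le\frac{2B_m}{cW_m},\qquad |A_m(\hat\alpha_m-\theta)-S_m|\le\frac{20\,\varepsilon B_m}{c^2}.$$

The proof is in Section S.1. The constants do not depend on $k$.

## 4 Theoretical properties

Limits are taken along a sequence of nonrandom designs $(k,n_1,\dots,n_k,h_1,\dots,h_k)$, with the model fixed. Write $U^0=U(\theta;Y,X)$, $J^0=J(\theta;Y,X)$ and

$$p(t)=f(t)E(U^0\mid X=t),\qquad q(t)=f(t)E(J^0\mid X=t),\qquad s(t)=f(t)E((U^0)^2\mid X=t).$$

Thus $p(x)=0$ and $\Sigma=s(x)\int K^2/q(x)^2$. We use the following conditions.

- **(A1)** $K$ is symmetric, $\int K=1$, $\int(1+u^2)|K(u)|\,du<\infty$ and $\int K^2<\infty$.
- **(A2)** $U$ is twice continuously differentiable in $\alpha$, with $|J|\le L$ and $|\partial J/\partial\alpha|\le L$ for a constant $L$. The density $f$ is bounded, and is continuous and positive at $x$. Also $q(x)\ne0$.
- **(A3)** $p$ is twice differentiable at $x$, and $q$ and $s$ are continuous at $x$. As $M\to\infty$,
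$$\tau(M):=\sup_t f(t)\,E\big((U^0)^2\,1\{|U^0|>M\}\mid X=t\big)\to0.$$
- **(A4)** $\max_jh_j\to0$ and $\kappa:=\sum_{j=1}^k n_j/(h_jN_j^2)\to0$.

**Remark 1. Comparison with the original conditions.**

1) Conditions (A1) and (A2) are the parts of LLL's (C1) and (C2) that we need, together with the finiteness of $\int K^2$ in their formula.

2) Condition (A3) spells out the smoothness and uniform integrability behind the textbook kernel results that LLL invoke. They do not list it, but some such condition is necessary. For instance, a jump of $s$ at $x$ changes the limit variance.

3) Their (C3) requires $h_jN_k\to\infty$ for $j\le k$. They assert their results for each $k$ and use them at all earlier steps, so $h_jN_j\to\infty$ for each $j$. Imposing (C3) only at the last step would not even define the estimator. In the model of Example 2(i) with $n_1h_1=1$, there is a probability bounded away from zero that the first window holds a single observation, with $|Y|>1$. Then (1.1) has no solution.

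4) For fixed $k$, their condition implies (A4), since $\kappa\le\sum_j1/(h_jN_j)$. It also does so for any $k$ under a common bandwidth $h$, since then $\kappa\le2/(hn_1)$.

5) For arbitrary $k$ and bandwidths, $\kappa\to0$ holds if $n_1\to\infty$ and $h_jN_j\ge\log^2N_j$. Indeed, comparison with an integral gives $\kappa\le1/\log^2n_1+1/\log n_1$. Example 4 shows that $\min_jh_jN_j\to\infty$ alone does not even ensure consistency.

**Theorem 1.** *Under (A1)–(A4), all of $\hat\alpha_1,\dots,\hat\alpha_k$ exist with probability tending to one, and $\max_{m\le k}|\hat\alpha_m-\theta|=o_p(1)$. Moreover,*

$$\hat\alpha_k-\theta=\tfrac12\mu_2\,G\,b+vZ+o_p(b+v),\tag{4.1}$$

*where $G=p''(x)/q(x)$, $Z=(S_k-ES_k)/(Nv\,q(x))$ and $\operatorname{Var}Z\to\Sigma$.*

In particular, the convergence rate is $O_p(b+v)$. For normality, no single observation should matter on the scale $v$. We therefore require that

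$$\sum_{j:\ Nvh_j\le M}\frac{n_j}{h_j}=o(N^2v^2)\quad\text{for every }M>0.\tag{4.2}$$

Example 3 shows that this condition cannot be omitted.

**Theorem 2.** *Under (A1)–(A4) and (4.2), $Z\xrightarrow{d}\mathcal N(0,\Sigma)$. Consequently, if $b=O(v)$,*

$$v^{-1}\big(\hat\alpha_k-\theta-\tfrac12\mu_2\,G\,b\big)\xrightarrow{d}\mathcal N(0,\Sigma),$$

*and if $\max_jh_j=o(N^{-1/5})$,*

$$v^{-1}(\hat\alpha_k-\theta)\xrightarrow{d}\mathcal N(0,\Sigma).$$

*If $v/\bar v\to1$, as with a common bandwidth, then (4.2) is automatic and $v$ may be replaced by $\bar v$.*

**Remark 2. The original formulas, online bandwidths and the oracle property.**

1) When $v/\bar v\to1$, the second limit is exactly the second conclusion of LLL. The first limit is then (1.2) whenever $G=g$. This includes least squares, where $p=f\cdot(\alpha^0-\theta)$ and $q=f$.

2) Condition (4.2) holds if $\min_jh_j\ge N^{-1/2}$, because then $Nvh_j\ge(\max_lh_l)^{-1/2}\to\infty$. For the online rule $h_j=CN_j^{-1/5}$ of LLL, comparison with integrals gives $b\le\frac53C^2N^{-2/5}$ and $v^2\ge\frac56C^{-1}N^{-4/5}$. So Theorem 2 applies to this rule as soon as $n_1\to\infty$, whatever $k$ and $n_2,\dots,n_k$ are.

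3) Let $\alpha^*$ be the root nearest to $\theta$ of the pooled function $\sum_jU_j$. Apply Lemma 1 to this single function, with the same $c,\varepsilon,\lambda$ as in the proof of Theorem 1. With probability tending to one, $|\hat\alpha_k-\alpha^*|\le40\varepsilon\lambda/(c^2|A_k|)=o_p(b+v)$.

## 5 Conclusions and future works

The difference between the RWS estimator and its linear approximation is controlled by two maxima of the pooled score. The Hájek–Rényi inequality bounds both, and the corrected normality theorem follows without a restriction on the number of batches.

We have not treated data-driven bandwidths, or a first batch too small to be consistent. The weakest replacement for $\kappa\to0$ also remains to be found.

# Supplement

## S.1. Proofs

We use two classical facts about independent random variables $\xi_i$ with mean zero and finite variance.

- *Hájek and Rényi (1955).* If $0<d_1\le\dots\le d_k$ and $\eta>0$, then
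$$P\Big(\max_{m\le k}\frac{|\xi_1+\dots+\xi_m|}{d_m}\ge\eta\Big)\le\frac1{\eta^2}\sum_{j\le k}\frac{\operatorname{Var}\xi_j}{d_j^2}.$$
- *Lindeberg (Billingsley, 1995, Theorem 27.2).* In a triangular array, suppose that $\sum_iE\xi_i^2\to\Sigma$ and $\sum_iE(\xi_i^21\{|\xi_i|>\eta\})\to0$ for every $\eta>0$. Then $\sum_i\xi_i\xrightarrow{d}\mathcal N(0,\Sigma)$.

*Proof of Lemma 1.* The numbers $r_m=2B_m/(cW_m)=(2/c)\min(\varepsilon,\lambda/W_m)$ are nonincreasing and at most $c/10$. Comparison with an integral gives

$$\sum_{j\le m}w_jr_j^2\le\frac4{c^2}\int_0^{W_m}\min(\varepsilon,\lambda/u)^2\,du\le\frac{8\varepsilon B_m}{c^2},\tag{S.1}$$

because the integral is at most $\varepsilon^2W_m$, and at most $2\varepsilon\lambda$ by (1.3).

Assume that $|\hat\alpha_j-\theta|\le r_j$ for all $j<m$, and let $|t|\le r_m$. By Taylor's theorem,

$$|U_j(\theta+t)-U_j(\theta)+J_j(\theta)t|\le\tfrac12w_jr_j^2\qquad(j\le m),$$

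$$|T_j(\theta+t)-U_j(\theta+t)|\le\tfrac12w_j(\theta+t-\hat\alpha_j)^2\le2w_jr_j^2\qquad(j<m).$$

Summing these bounds and using (S.1), we get

$$|F_m(\theta+t)-S_m+A_mt|\le\frac{20\,\varepsilon B_m}{c^2}\le B_m.\tag{S.2}$$

Thus $|F_m(\theta+t)+A_mt|\le2B_m\le A_mr_m$, and so $F_m(\theta-r_m)\ge0\ge F_m(\theta+r_m)$. Hence $F_m$ has a root $\hat\alpha_m$ with $|\hat\alpha_m-\theta|\le r_m$. It is the only root in $|\alpha-\theta|\le c/2$, because on that interval

$$-F_m'(\alpha)=\sum_{j<m}J_j(\hat\alpha_j)+J_m(\alpha)\ge A_m-\tfrac12cW_m>0.$$

This completes the induction. Taking $t=\hat\alpha_m-\theta$ in (S.2) gives the second bound. $\square$

*Proof of Theorem 1.* Replacing $U$ by $-U$ if necessary, assume that $q(x)>0$. Take $w_j=L\sum_{i\in\mathbf i_j}|K_{h_j}(X_i-x)|$, so that $|U_j''|\le w_j$. Put $\omega=Lf(x)\int|K|>0$, and abbreviate $K_h(X-x)$ to $K_h$.

The functions $f,p,q,s$ are bounded by (A2) and (A3). Substituting $t=x+hu$ and using dominated convergence, we have, as $h\to0$,

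$$\begin{gathered}E(U^0K_h)=h^2\{\tfrac12\mu_2p''(x)+o(1)\},\qquad E(J^0K_h)\to q(x),\qquad E(L|K_h|)\to\omega,\\ h\operatorname{Var}(U^0K_h)\to s(x)\int K^2,\qquad hEK_h^2=O(1).\end{gathered}\tag{S.3}$$

For the first relation, write the mean as $\int K(u)\{p(x+hu)-p'(x)hu\}\,du$. The expression in braces is bounded by a constant times $h^2u^2$, since $p$ is bounded, vanishes at $x$ and is twice differentiable there.

As $\max_jh_j\to0$, the relations (S.3) hold uniformly over $h=h_1,\dots,h_k$. In particular, each of $U_j(\theta)$, $J_j(\theta)$ and $w_j$ has variance $O(n_j/h_j)$, uniformly in $j$. Apply the Hájek–Rényi inequality to these variables, centered, with $d_m=N_m$. This gives

$$\max_{m\le k}\Big\{\Big|\frac{S_m}{N_m}\Big|+\Big|\frac{A_m}{N_m}-q(x)\Big|+\Big|\frac{W_m}{N_m}-\omega\Big|\Big\}=O_p(\sqrt\kappa)+o(1)=o_p(1).$$

With $d_m=1$, the same inequality gives

$$\lambda:=\max_{m\le k}|S_m|=O_p(Nv)+O(Nb).$$

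So, with probability tending to one, Lemma 1 applies with this $\lambda$, with $c=q(x)/(2\omega)$, and with $\varepsilon=\max_m|S_m|/W_m=o_p(1)$. It yields the existence of all the estimators, the bound $\max_m|\hat\alpha_m-\theta|\le2\varepsilon/c$, and

$$\hat\alpha_k-\theta=\frac{S_k+O(\varepsilon\lambda)}{A_k}=\frac{S_k}{Nq(x)}+o_p(b+v).$$

Finally, (S.3) gives $ES_k=Nb\{\frac12\mu_2p''(x)+o(1)\}$ and $\operatorname{Var}S_k=N^2v^2\{s(x)\int K^2+o(1)\}$. This proves (4.1) and $\operatorname{Var}Z\to\Sigma$. $\square$

*Proof of Theorem 2.* The function $\psi(z)=\int_{K\ne0}K^2(u)\,\tau(z/|K(u)|)\,du$ is bounded, and decreases to zero as $z\to\infty$ by dominated convergence. For any $\eta,M>0$, condition (4.2) gives

$$\sum_j\frac{n_j}{N^2v^2}E\big((U^0K_{h_j})^21\{|U^0K_{h_j}|>\eta Nv\}\big)\le\sum_j\frac{n_j\,\psi(\eta Nvh_j)}{N^2v^2h_j}\le o(1)+\psi(\eta M).$$

Since $M$ is arbitrary, the left side tends to zero. This remains true after centering the summands, because their means tend to zero uniformly while $Nv\ge h_1^{-1/2}\to\infty$. Lindeberg's theorem gives $Z\xrightarrow{d}\mathcal N(0,\Sigma)$. The two stated limits follow from (4.1), the second because $b/v\le(N\max_jh_j^5)^{1/2}$.

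It remains to derive (4.2) from $v/\bar v\to1$. Put $v_j=(Nh_j)^{-1/2}$, and note that $v^2\le\kappa\to0$. Once $v\le1/(4M)$, the inequality $Nvh_j\le M$ implies $v_j\ge2v\ge2\bar v$, and hence $v_j\le2(v_j-\bar v)$. The sum in (4.2), divided by $N^2$, is then at most

$$4\sum_j\frac{n_j}{N}(v_j-\bar v)^2=4(v^2-\bar v^2)=o(v^2).\qquad\square$$

## S.2. Further examples

These examples concern the need for (4.2) and (A4). They are not used in the proofs above.

**Example 3 (a non-normal limit).** Let $U=y-\alpha$, $Y=\zeta$ and $k=2$. Take $(n_1,h_1)=(n^4,n^{-1})$ and $(n_2,h_2)=(n^3,n^{-3})$, with $n\to\infty$. Then (A1)–(A4) hold.

By (2.1), $n\hat\alpha_2=(1+o_p(1))S_2/n^3$. The first batch contributes variance $1/n$ to $S_2/n^3$. The second contributes the sum of a Binomial$(n^3,n^{-3})$ number of independent standard normal variables. So $n\hat\alpha_2$ has a compound Poisson limit with an atom of mass $e^{-1}$ at zero. By the convergence of types theorem, no centering and scaling gives a nondegenerate normal limit.

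**Example 4 (inconsistency although $\min_jh_jN_j\to\infty$).** For each integer $\nu\ge20$, define a design by

$$k=\lceil e^{3\nu}\rceil,\qquad D_m=\nu^{4^{k-m+1}},\qquad n_m=D_m^2n_{m-1}\ \ (m\ge2),\qquad h_m=\nu/n_m.$$

Choose $n_1\ge2\nu$ so large that $h_1$ is at most half of every bandwidth used for smaller $\nu$. Then $h_mN_m\ge\nu$, $N_m\le2n_m$ and $n_k\le n_mD_m^{2/3}$. The sets $\{t:h_m/4<|t-x|\le h_m/2\}$ are disjoint over all pairs $(\nu,m)$.

Put $\Lambda(y,t)=D_m$ if $t$ lies in the set for $(\nu,m)$ and $y>1-1/\nu$. Put $\Lambda=0$ otherwise. Let $Y$ be uniform on $[-1,1]$ and independent of $X$, and let

$$U(\alpha;y,t)=y-\ell(\alpha-\Lambda(y,t))+\ell(-\Lambda(y,t)),\qquad \ell(z)=\log(1+e^z).$$

Then $\alpha^0\equiv0$, $U^0=Y$, $0<J<1$, and $q(t)\to q(x)=1/2$ as $t\to x$. So (A1)–(A3) hold with $L=1$. We show that $P(\hat\alpha_k>1)\to1$ as $\nu\to\infty$.

By Theorem 1 for a single batch, with probability tending to one $\hat\alpha_1$ exists and the first window is nonempty. Each later $F_m$ then has derivative at most $-J_1(\hat\alpha_1)<0$, and so has a unique root. Take $w_j$ as in the proof of Theorem 1. Since $U_j$ is concave and $0<J<1$,

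$$T_j(\alpha)\ge U_j(\alpha)\ge-2\alpha w_j\qquad(\alpha\ge1).\tag{S.4}$$

Call batch $m$ exceptional if its window holds exactly one observation, and that observation has $\Lambda=D_m$. These events are independent, with probabilities $\frac14(1-h_m)^{n_m-1}\ge\frac14e^{-2\nu}$. Hence, with probability tending to one, some batch $m$ with $1<m<k$ is exceptional.

Also $EW_j=N_j$. By Markov's inequality, outside an event of probability at most $2/\nu+\sum_j16\nu/D_j\to0$,

$$W_k<\nu n_k,\qquad W_{j-1}<\frac{n_j}{8\nu D_j}\quad(2\le j\le k).$$

On these events, the exceptional batch satisfies $U_m(D_m)>(1-1/\nu-\log2)/h_m>n_m/(4\nu)$. By (S.4), $F_m(D_m)>0$. Therefore $\hat\alpha_m>D_m$ and $J_m(\hat\alpha_m)\ge\ell'(0)/h_m=n_m/(2\nu)$. Now (3.2) and (S.4) give

$$F_k(1)\ge\frac{n_m}{2\nu}(D_m-1)-2W_k\ge n_k\Big(\frac{D_m^{1/3}}{4\nu}-2\nu\Big)>0,$$

because $D_m\ge\nu^{16}$. Hence $\hat\alpha_k>1$, whereas $\theta=0$.
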